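\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\FullEval}{\texttt{Full-Eval}}
\newcommand{\LowEval}{\texttt{Low-Eval}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{One derivative-free method for all function types,\\ and the price it must pay in noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user of derivative-free optimization seldom knows whether the objective is smooth, non-smooth, or noisy. We determine, up to logarithmic factors, how much noise a single method can tolerate when it has to serve all of these types.

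We give a full-low evaluation method whose only input is a starting point. Without convexity, and up to logarithmic factors, it matches the evaluation bounds of tuned methods on both smooth and Lipschitz functions. The bounds persist under noise of unknown size. On smooth functions, the method tolerates as much noise as any method with a polynomial budget can. On $L$-Lipschitz functions of $n$ variables, it finds $(\delta,\epsilon)$-Goldstein stationary points under noise up to $\epsilon\delta\max\{\epsilon/(L\sqrt n),1/n\}$. Finite-difference iterations deliver the first term, and a cheap random walk delivers the second.

We then prove that this threshold cannot be improved by any method with a polynomial budget that also finds stationary points of noiseless smooth functions. Yet a method built only for the noisy non-smooth case tolerates $\epsilon\delta/\sqrt n$. Not knowing the function type is thus essentially free unless noise and non-smoothness occur together, and then it costs a factor $\min\{L/\epsilon,\sqrt n\}$ in the admissible noise.
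\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) deals with objectives that are known only through their values, often the inexact output of a simulation~\cite{CSV,LMW}. We study the problem
\[
\min_{x\in\R^n} f(x),
\]
where $n\ge2$ and $f$ is locally Lipschitz and possibly non-convex. An evaluation at $x$ returns $F(x,\xi)$, where $F$ is a fixed measurable function and $\xi$ is drawn independently at each call. The difference $F-f$ is the noise. It may be deterministic or stochastic, additive or multiplicative, and it need not be continuous or have mean zero.

When $f$ is smooth, the goal is a point with $\|\nabla f(x)\|\le\epsilon$. In general, let $\partial_\delta f(x)$ be the Goldstein subdifferential~\cite{Gold}, that is, the convex hull of the Clarke subdifferentials over the closed ball $B(x,\delta)$. The goal is then a \emph{$(\delta,\epsilon)$-stationary} point, one at which $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.

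\subsection{Guarantees and limitations of existing DFO methods}

Each function type has its own theory. If $\nabla f$ is $H$-Lipschitz and values are exact, randomized methods need $\mathcal O(n\epsilon^{-2})$ evaluations~\cite{GRVZ,NS}. If $f$ is only $L$-Lipschitz, the method of Kornowski and Shamir~\cite{KS} needs $\mathcal O(nL^2\delta^{-1}\epsilon^{-3})$, with parameters tuned to the problem. For noisy smooth functions, the usual finite-difference (FD) analysis allows noise of order $\epsilon^2/(nH)$~\cite{BCCS}, and the difference parameter is set from an estimate of the noise~\cite{BBN}. Recent adaptive methods remove the need to know the Lipschitz constant~\cite{Anytime} or the stochastic regime~\cite{JWYZL}, but they use gradients.

Sharp noise thresholds are known for two other tasks. A convex $1$-Lipschitz function on the unit ball can be minimized to accuracy $e$ in polynomially many evaluations under noise up to $\max\{e^2/\sqrt n,e/n\}$, and essentially no more. This is due to Li and Risteski~\cite{LR}, building on~\cite{BLNR}; see also~\cite{Dorn}. The threshold for second-order stationarity of smooth functions is found in~\cite{JLGJ}. In both cases the method is told the function class.

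Berahas, Sohab, and Vicente~\cite{BSV} asked for one method that performs well on every type. Their full-low evaluation methods alternate expensive FD iterations (\FullEval) with cheap random ones (\LowEval), and are successful in practice. Their theory leaves the question open. It does not treat noise, and its non-smooth part gives no rate and rests on assumptions about the gradients and directions generated during the run.

\subsection{A method for all function types, and its limits}

Table~\ref{tab} summarizes our answer. One method, with no problem-dependent parameters, attains the evaluation bounds of the tuned methods in all cases. It also tolerates the largest noise level possible for a method that solves noiseless smooth problems. In the non-smooth case this level is smaller, by the factor $\min\{L/\epsilon,\sqrt n\}$, than the one available to a specialized method. Hence \emph{no method is best for all function types}.

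\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & $\nabla f$ is $H$-Lipschitz & $f$ is $L$-Lipschitz\\ \hline
Evaluations of Algorithm~\ref{alg:main} & $nH/\epsilon^2$ & $nL^2/(\delta\epsilon^3)$\\ \hline
Noise tolerated by Algorithm~\ref{alg:main} & $\epsilon^2/(H\sqrt n)$ & $\epsilon\delta\max\{\frac{\epsilon}{L\sqrt n},\frac1n\}$\\ \hline
Noise limit, type unknown & $\epsilon^2/(H\sqrt n)$ & $\epsilon\delta\max\{\frac{\epsilon}{L\sqrt n},\frac1n\}$\\ \hline
Noise limit, type known & $\epsilon^2/(H\sqrt n)$ & $\epsilon\delta/\sqrt n$\\ \hline
\end{tabular}
\caption{Logarithmic factors and the initial optimality gap are omitted. The limits refer to polynomial budgets in high dimension. H\"older continuous gradients are also covered.}
\label{tab}
\end{table}

The result supports the design principle of~\cite{BSV}. Our \FullEval{} iteration reaches the limit when $\epsilon/L\ge1/\sqrt n$, and our \LowEval{} iteration reaches it when $\epsilon/L\le1/\sqrt n$.

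Several ingredients come from earlier work. The \FullEval{} iteration uses the online-learning approach of~\cite{CMO,KS}, anchored at one point as in~\cite{ZLJSJ}. The \LowEval{} iteration is a proximal sampler~\cite{LST}, implemented through Gaussian concentration as in~\cite{GLL,FYC}. Crossing noise at a positive temperature is an idea found in~\cite{BLNR,ZLC}, and seeking a minimum at all scales goes back to implicit filtering~\cite{GK}. The lower bounds hide a random direction, as in~\cite{LR,JLGJ}, and our two-term threshold has the same form as the convex one in~\cite{LR}. The new points are that this threshold is reached without convexity or tuning, at a cost nearly linear in $n$, and that here it is caused by not knowing the type.

\subsection{Organization and notation}

Section~\ref{sec:method} describes the method and Section~\ref{sec:rates} analyzes it. Section~\ref{sec:limits} proves the limits, and Section~\ref{sec:end} discusses their scope.

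Norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line. We use the local quantities
\[
\mu_\delta(x)=\min_{g\in\partial_\delta f(x)}\|g\|,\qquad
L_\delta(x)=\max_{g\in\partial_\delta f(x)}\|g\|,\qquad
\sigma_\delta(x)=\sup_{y\in B(x,\delta),\,\xi}|F(y,\xi)-f(y)|.
\]
If $\mu_\delta(x)\ge\epsilon>0$, then the unit vector $v$ opposite to the shortest element of $\partial_\delta f(x)$ satisfies
\begin{equation}\label{eq:v}
g^\top v\le-\epsilon\qquad\text{for all }g\in\partial_\delta f(x).
\end{equation}
We also use Gaussian concentration~\cite{BLM}. If $u\sim N(0,I)$, $\psi$ is $\ell$-Lipschitz, and $X=\psi(u)-\E\psi(u)$, then $\E e^{tX}\le e^{t^2\ell^2/2}$ for real $t$ and $\Pr(|X|>t)\le2e^{-t^2/(2\ell^2)}$ for $t>0$.

\section{A full-low evaluation method without parameters}\label{sec:method}

The method makes no attempt to diagnose the function type. It tries both kinds of iteration at every radius $\delta$, with increasing effort $\kappa$. An iteration costs roughly $n\kappa^2$ evaluations, and its result is accepted only if the decrease is \emph{proportional to this cost}. Thus progress pays for all failed attempts that preceded it. In Algorithm~\ref{alg:main}, $C_0\ge200$ is the absolute constant of Lemma~\ref{lm:low}.

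\begin{algorithm}[H]
\caption{Full-low evaluation at all scales}\label{alg:main}
\textbf{Initialization:} Set $x=x_0$, evaluate it, and store the value as $\bar F$.
\begin{algorithmic}[1]
\For{stages $k=1,2,\dots$}
\For{sweeps $i=1,2,\dots$}
\State Set $\Lambda=\lceil2C_0(k+\log(ni))\rceil$.
\For{$\kappa=1,2,4,\dots$ with $\kappa^2\le2^k$}
\For{$\delta=1,\frac12,\dots,2^{-k}$}
\State Set $\rho=\kappa^22^{-k}$. Run \FullEval$(x,\delta,\kappa,\Lambda)$ and \LowEval$(x,\delta,\kappa,16\rho/\delta,\Lambda)$.
\If{one of their evaluations returned a value at most $\bar F-\rho$}
\State Store that point and value as $x$ and $\bar F$, and start the next sweep.
\EndIf
\EndFor
\EndFor
\State The sweep is unsuccessful. Set $x_k=x$ and start the next stage.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The \FullEval{} iteration uses central differences along a uniformly random orthonormal basis $u_1,\dots,u_n$, drawn anew each time. Omitting $\xi$ from the notation, we write
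\begin{equation}\label{eq:fd}
\nabla_hF(y)=\sum_{j=1}^n\frac{F(y+hu_j)-F(y-hu_j)}{2h}\,u_j .
\end{equation}

\begin{algorithm}[H]
\caption{\FullEval{} iteration: randomized finite differences}\label{alg:full}
\textbf{Input:} $x,\delta,\kappa,\Lambda$. Set $R=\delta/2$, $h=\delta/(16\kappa)$, and $K=2^{12}\kappa^2$.
\begin{algorithmic}[1]
\For{$\Lambda$ independent runs, each starting from $d_1=0$}
\For{$t=1,\dots,K$}
\State Evaluate $x+d_t$.
\State Draw $\tau_t$ uniformly in $[0,1]$. Set $g_t=\nabla_hF(x+\tau_td_t)$ and $S_t=\sum_{j\le t}\|g_j\|^2$.
\State Let $d_{t+1}$ be the projection of $d_t-Rg_t/\sqrt{S_t}$ onto $B(0,R)$, with $0/0=0$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The \LowEval{} iteration forms no gradient. It is a random walk whose moves typically cost a few evaluations each. The walk may go uphill, and a penalty discourages it from leaving $x$ unless $f$ decreases.

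\begin{algorithm}[H]
\caption{\LowEval{} iteration: random walk}\label{alg:low}
\textbf{Input:} $x,\delta,\kappa,\epsilon,\Lambda$. Set $T=4\epsilon\delta/(n\Lambda)$, $s=\delta/(2\kappa n\Lambda^{3/2})$, $K=2^{13}n\kappa^2\Lambda^2$, and $m=x$.

The \emph{energy} of an evaluation at $y$ is $\big(F(y,\xi)+\frac\epsilon2\|y-x\|\big)/T$.
\begin{algorithmic}[1]
\For{$t=1,\dots,K$}
\State Evaluate a point drawn from $N(m,s^2I)$, and let $U^\circ$ be its energy.
\Repeat
\State Evaluate a point $y$ drawn from $N(m,s^2I)$, and let $U$ be its energy.
\State Accept $y$ with probability $\min\{1,e^{U^\circ-U-1}\}$.
\Until{$y$ is accepted or $\Lambda$ points have been tried}
\State Set $y_t=y$ and draw a new $m$ from $N(y_t,s^2I)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Rates of convergence and tolerance to noise}\label{sec:rates}

Besides local Lipschitz continuity, the analysis needs one assumption.

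\begin{assumption}\label{as:gap}
The gap $\Delta=\sup_\xi F(x_0,\xi)-\inf_{x,\xi}F(x,\xi)$ is finite.
\end{assumption}

\subsection{Decrease in the \FullEval{} iterations}

Let $f_h(y)$ be the average of $f$ over $B(y,h)$. Then $\nabla f_h(y)\in\partial_hf(y)$, and the divergence theorem gives
\begin{equation}\label{eq:stokes}
\nabla f_h(y)=\frac nh\,\E[f(y+hu)u],\qquad u\text{ uniform on the unit sphere}.
\end{equation}

\begin{lemma}\label{lm:fd}
Let $L_h(y)\le L$ and $\sigma_h(y)\le\sigma$. Then $\nabla_hF(y)=g^0+e$, where
\[
\E g^0=\nabla f_h(y),\qquad \E\|g^0\|^2\le2L^2,\qquad\|e\|\le\sqrt n\,\sigma/h .
\]
\end{lemma}

\begin{proof}
Let $g^0$ be (\ref{eq:fd}) with $f$ in place of $F$. Its mean follows from (\ref{eq:stokes}). Each coordinate of $e$ in the basis $\{u_j\}$ is at most $\sigma/h$ in absolute value. The function $\psi(u)=(f(y+hu)-f(y-hu))/(2h)$ is odd and $L$-Lipschitz on the sphere. The Poincar\'e inequality on the sphere therefore gives $\E\|g^0\|^2=n\,\E\psi^2\le nL^2/(n-1)$.
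\end{proof}

\begin{lemma}\label{lm:full}
Suppose that, for some $\epsilon>0$,
\[
\mu_\delta(x)\ge\epsilon,\qquad L_\delta(x)\le\kappa\epsilon,\qquad\sigma_\delta(x)\le\frac{\epsilon\delta}{128\kappa\sqrt n}.
\]
With probability at least $1-2^{-\Lambda}$, Algorithm~\ref{alg:full} evaluates a point $y\in B(x,\delta)$ with $f(y)\le f(x)-\epsilon\delta/8$.
\end{lemma}

\begin{proof}
We show that each run succeeds with probability at least $1/2$. Put $L=\kappa\epsilon$ and take $v$ from (\ref{eq:v}). Write $g_t=g_t^0+e_t$ as in Lemma~\ref{lm:fd}, so that $\|e_t\|\le\epsilon/8$. Let $\bar g_t=\int_0^1\nabla f_h(x+\tau d_t)\,d\tau$, which is the mean of $g^0_t$ given the past. Since $\bar g_t\in\partial_\delta f(x)$, the vector $z_t=d_t-Rv$ satisfies
\begin{equation}\label{eq:full1}
\bar g_t^\top z_t\ge f_h(x+d_t)-f_h(x)+\epsilon R,\qquad\|z_t\|\le2R .
\end{equation}
Let $\eta_t=R/\sqrt{S_t}$, ignoring initial terms with $S_t=0$. As projections are non-expansive,
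\[
g_t^\top z_t\le\frac{\|z_t\|^2-\|z_{t+1}\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|^2 .
\]
The sequence $\eta_t$ is non-increasing and $\sum_t\|g_t\|^2/\sqrt{S_t}\le2\sqrt{S_K}$. Summation thus gives $\sum_tg_t^\top z_t\le3R\sqrt{S_K}$. Together with $|e_t^\top z_t|\le\epsilon R/4$, this yields
\begin{equation}\label{eq:full2}
\sum_t\bar g_t^\top z_t\le W+\frac{K\epsilon R}4,\qquad W=3R\sqrt{S_K}+\Big|\sum_t(\bar g_t-g_t^0)^\top z_t\Big| .
\end{equation}
The last sum consists of martingale differences of variance at most $8L^2R^2$. Hence
\[
\E W\le\big(3(\sqrt2+\tfrac18)+\sqrt8\big)LR\sqrt K\le8LR\sqrt K=K\epsilon R/8 .
\]
By Markov's inequality, $W\le K\epsilon R/4$ with probability at least $1/2$. In that event, (\ref{eq:full1}) and (\ref{eq:full2}) give an index $t$ with $f_h(x+d_t)-f_h(x)\le-\epsilon R/2=-\epsilon\delta/4$. Finally, $|f_h-f|\le Lh=\epsilon\delta/16$ on $B(x,R)$.
\end{proof}

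\subsection{Decrease in the \LowEval{} iterations}

A single move of the walk may see far more noise than signal. The walk succeeds nevertheless because it is nearly reversible, and bounded noise changes the escape rate of a reversible chain only by a constant factor~\cite{HS}.

We begin with an ideal version of the walk. Let $\varphi_s$ be the density of $N(0,s^2I)$. Given a positive weight $w$, define
\[
\Pi(dy)=w(y)\,dy,\qquad Z(m)=\int\varphi_s(y-m)\,\Pi(dy),\qquad q_m(dy)=\frac{\varphi_s(y-m)\,\Pi(dy)}{Z(m)}.
\]
Let $P$ be the Markov operator that moves from $y$ by drawing $m\sim N(y,s^2I)$ and then $y'\sim q_m$. The measure $\Pi$ will be infinite.

\begin{lemma}\label{lm:gap}
Let $V:\R^n\to\R$ be $\ell$-Lipschitz with $s\ell\le1/4$. Suppose that there are a unit vector $v$ and $\alpha>0$ with $V(y+tv)\le V(y)-\alpha t$ for all $y$ and all $t\ge0$. If $|\log w+V|\le1/4$ everywhere, then $P$ is reversible with respect to $\Pi$ and
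\[
\|P\|_{L^2(\Pi)}\le1-s^2\alpha^2/20 .
\]
\end{lemma}

\begin{proof}
Starting from $\Pi$, the triple $(y,m,y')$ has the measure $Z(m)\,q_m(dy)\,q_m(dy')\,dm$. We write $\langle\cdot\rangle$ for the integral against it. This measure is symmetric in $y$ and $y'$, which gives reversibility. For $g\in L^2(\Pi)$, abbreviate $g=g(y)$ and $g'=g(y')$. The quadratic form of $P$ is $\langle gg'\rangle=\int Z(m)(\int g\,dq_m)^2dm\ge0$. It therefore suffices to show that $\mathcal E(g)\ge s^2\alpha^2\langle g^2\rangle/20$, where
\[
\mathcal E(g)=\langle g^2\rangle-\langle gg'\rangle=\tfrac12\langle(g-g')^2\rangle=\int\min_{c\in\R}\int(g(y)-c)^2\varphi_s(y-m)w(y)\,dy\,dm .
\]
Both $\mathcal E(g)$ and $\langle g^2\rangle$ are monotone and positively homogeneous in $w$. Replacing $w$ by $e^{-V}$ thus changes their ratio by a factor of at most $e^{1/2}$. Since $12e^{1/2}<20$, we may take $w=e^{-V}$ and prove the inequality with $12$ in place of $20$.

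Let $\zeta=v^\top(y-m)/s$ and $\zeta'=v^\top(y'-m)/s$. Given $y$, the variable $\zeta$ is standard normal, so $\langle g^2\zeta\rangle=0$ and $\langle g^2\zeta^2\rangle=\langle g^2\rangle$. Given $m$, integration by parts along $v$ yields
\[
\int\zeta'\,dq_m=-s\int\partial_vV\,dq_m\ge s\alpha,\qquad
\int\zeta'^2dq_m=1-s\int\zeta'\partial_vV\,dq_m\le1+\frac14\Big(\int\zeta'^2dq_m\Big)^{1/2}.
\]
In particular $\int\zeta'^2dq_m\le2$. By symmetry and the Cauchy--Schwarz inequality,
\[
s\alpha\langle g^2\rangle\le\langle g^2(\zeta'-\zeta)\rangle=\tfrac12\langle(g^2-g'^2)(\zeta'-\zeta)\rangle
\le\tfrac12\sqrt{2\mathcal E(g)}\,\big\langle(g+g')^2(\zeta'-\zeta)^2\big\rangle^{1/2}.
\]
The last bracket is at most $4\langle g^2(\zeta'-\zeta)^2\rangle\le8\langle g^2(\zeta'^2+\zeta^2)\rangle\le24\langle g^2\rangle$. Squaring gives $s^2\alpha^2\langle g^2\rangle\le12\,\mathcal E(g)$.
\end{proof}

In the next lemma, the admissible noise does not decrease in proportion to $1/\kappa$, as it did in Lemma~\ref{lm:full}.

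\begin{lemma}\label{lm:low}
There is an absolute constant $C_0\ge200$ with the following property. Suppose that $\Lambda\ge C_0\log(2n\kappa)$ and
\[
\mu_\delta(x)\ge\epsilon,\qquad L_\delta(x)\le\kappa\epsilon,\qquad\sigma_\delta(x)\le\frac{\epsilon\delta}{n\Lambda}.
\]
With probability at least $1-e^{-\Lambda/100}$, Algorithm~\ref{alg:low} evaluates a point $y\in B(x,\delta)$ with $f(y)\le f(x)-\epsilon\delta/8$.
\end{lemma}

\begin{proof}
Write $B=B(x,\delta)$. After subtracting a constant from $f$ and $F$, we have $f(x)=0$.

\emph{Step 1: extension.} Let $\omega(d)=\max\{g^\top d:g\in\partial_\delta f(x)\}$ and $\tilde f(y)=\min_{z\in B}\{f(z)+\omega(y-z)\}$. The mean value theorem for Clarke subgradients~\cite{Clarke} shows that $\tilde f=f$ on $B$. Subadditivity of $\omega$ gives $\tilde f(y+d)\le\tilde f(y)+\omega(d)$ for all $y$ and $d$. So $\tilde f$ is $\kappa\epsilon$-Lipschitz, and it decreases at rate at least $\epsilon$ along the vector $v$ of (\ref{eq:v}).

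Replace both $f$ and $F$ by $\tilde f$ outside $B$. We will show that the modified run finds the desired point before it evaluates any point outside $B$. The original run then does the same.

Set $V(y)=(\tilde f(y)+\frac\epsilon2\|y-x\|)/T$. The energy satisfies $|U(y,\xi)-V(y)|\le1/4$. Since $s=T/(8\kappa\epsilon\sqrt\Lambda)$, Lemma~\ref{lm:gap} applies with
\[
w(y)=\E_\xi\,e^{-U(y,\xi)},\qquad s\ell=\frac1{4\sqrt\Lambda},\qquad s\alpha=\frac1{16\kappa\sqrt\Lambda}.
\]
It gives $\|P\|\le1-2^{-13}/(\kappa^2\Lambda)$, and hence $\|P\|^{K-1}\le e^{-n\Lambda/2}$.

\emph{Step 2: the ideal walk.} Suppose that $y_1\sim q_x$ and that later moves follow $P$. Jensen's inequality gives $Z(x)\ge e^{-(1+\sqrt n)/4}$. The density $p$ of $y_1$ with respect to $\Pi$ is therefore at most
\[
M=(2\pi s^2)^{-n/2}e^{(1+\sqrt n)/4}.
\]
By reversibility, the density of $y_t$ is $P^{t-1}p$, which is also at most $M$. Moreover, $\|p\|^2_{L^2(\Pi)}\le M$. The volume of $B$ is at most $(2\delta)^n$. So, if $V\ge a$ on a set $S\subset B$ and $C_0$ is large enough, then
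\begin{equation}\label{eq:mass}
M\,\Pi(S)\le(e\delta/s)^ne^{-a}=(2e\kappa n\Lambda^{3/2})^ne^{-a}\le e^{n\Lambda/64-a}.
\end{equation}
Let $A=\{y\in B:f(y)>-\epsilon\delta/8\}$ and $A'=A\setminus B(x,\delta/2)$. We have $V\ge-n\Lambda/32$ on $A$ and $V\ge n\Lambda/32$ on $A'$. From (\ref{eq:mass}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ideal}
\Pr(y_t\in A')\le e^{-n\Lambda/64}\ \text{ for all }t,\qquad
\Pr(y_K\in A)\le\|P\|^{K-1}\sqrt{M\,\Pi(A)}\le e^{-n\Lambda/4}.
\end{equation}

\emph{Step 3: the implemented walk.} Fix $m$, and let $\bar V$ be the mean of $V$ under $N(m,s^2I)$. Call $y$ typical if $|V(y)-\bar V|\le1/4$. A draw from $N(m,s^2I)$ is atypical with probability at most $2e^{-\Lambda/2}$. Using $Z(m)\ge e^{-\bar V-1/4}$ and Gaussian concentration once more,
\[
q_m(\text{atypical points})\le e^{1/2}\big(\E e^{2(\bar V-V)}\big)^{1/2}\big(2e^{-\Lambda/2}\big)^{1/2}\le Ce^{-\Lambda/4}.
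\]
Draw all $\Lambda+1$ points of a move in advance, and condition on their being typical. Then $|U^\circ-U|\le1$, so the acceptance probability equals $e^{U^\circ-U-1}$ and is at least $e^{-2}$. Because it is proportional to $e^{-U}$, the first accepted point has the law $q_m$ conditioned on being typical. The probability that no point is accepted is at most $e^{-\Lambda/8}$. Thus, given $m$, the law of $y_t$ is within $Ce^{-\Lambda/8}$ of $q_m$ in total variation. The law of the whole path is within $CKe^{-\Lambda/8}$ of the ideal one.

\emph{Step 4: conclusion.} Each Gaussian displacement has length at most $s(\sqrt n+\sqrt\Lambda)\le\delta/4$, except with probability $2e^{-\Lambda/2}$. By (\ref{eq:ideal}) and Step~3, the following hold except with probability $CK\Lambda e^{-\Lambda/64}$: all displacements obey this bound, no $y_t$ lies in $A'$, and $y_K\notin A$. The exceptional probability is at most $e^{-\Lambda/100}$ if $C_0$ is large enough.

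Let $t$ be the first index with $y_t\notin B(x,\delta/2)$, or $t=K$ if there is none. All evaluations up to and including move $t$ lie in $B$. In either case $y_t\in B\setminus A$, as required.
\end{proof}

\subsection{Stationarity at all scales}

The main upper bound involves only the behavior of $f$ and of the noise near the returned point. Define
\[
\Lambda_k=\big\lceil2C_0\big(k+\log(n(1+2^k\Delta))\big)\big\rceil=\mathcal O\big(k+\log n+\log(1+\Delta)\big).
\]

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:gap} hold. Algorithm~\ref{alg:main} produces $x_k$ after at most $Cn(1+\Delta)2^k\Lambda_k^4$ evaluations. With probability at least $1-8^{-k}$, the point $x_k$ is $(\delta,\epsilon)$-stationary simultaneously for all $\delta\in(0,1]$ and $\epsilon>0$ such that $L=L_\delta(x_k)$ and $\sigma=\sigma_\delta(x_k)$ satisfy
\begin{equation}\label{eq:budget}
2^k\ge\frac{2^{11}L^2}{\delta\epsilon^2\min\{\epsilon,1\}}
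\end{equation}
and at least one of the conditions
\[
\text{\rm(F)}\quad2^9\sqrt n\,L\sigma\le\epsilon^2\delta,\qquad\qquad
\text{\rm(L)}\quad8n\Lambda_k\sigma\le\epsilon\delta\ \text{ and }\ \epsilon\le1 .
\]
\end{theorem}

\begin{proof}
The two iterations together cost at most $Cn\kappa^2\Lambda^3$ evaluations. There are $k+1\le\Lambda$ radii, and $\kappa$ grows geometrically, so a sweep that ends at effort $\kappa$ costs at most $Cn\kappa^2\Lambda^4$. If it is successful, it lowers $\bar F$ by at least $\kappa^22^{-k}$. Stage $k$ therefore has at most $1+2^k\Delta$ sweeps, which gives $\Lambda\le\Lambda_k$. Its successful sweeps cost at most $Cn2^k\Delta\Lambda_k^4$ in total, and its last sweep at most $Cn2^k\Lambda_k^4$. Summing over the stages proves the first claim.

Call a point $x$ bad if some pair $(\delta,\epsilon)$ meets the conditions of the theorem at $x$ although $\mu_\delta(x)>\epsilon$. Suppose that sweep $i$ of stage $k$ starts at a bad point. Then $L>\epsilon$, and (\ref{eq:budget}) gives $\delta\ge2^{11-k}$. So the sweep includes a radius $\delta'\in(\delta/2,\delta]$. Passing from $\delta$ to $\delta'$ does not decrease $\mu_\delta(x)$ and does not increase $L_\delta(x)$ or $\sigma_\delta(x)$.

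In case (F), set $\epsilon'=\epsilon$ and let $\kappa$ be the power of two in $[L/\epsilon,2L/\epsilon)$. By (\ref{eq:budget}), $\kappa^2\le2^k$ and $\rho=\kappa^22^{-k}\le\epsilon'\delta'/16$. By (F), $\sigma\le\epsilon'\delta'/(128\kappa\sqrt n)$. Hence Lemma~\ref{lm:full} applies to $(\delta',\kappa,\epsilon')$.

In case (L), consider $\epsilon'=16\kappa^22^{-k}/\delta'$. This number is at most $\epsilon$ for $\kappa=1$, and it quadruples when $\kappa$ doubles. Choose $\kappa$ so that $\epsilon'\in(\epsilon/4,\epsilon]$. Then $\rho=\epsilon'\delta'/16$ and
\[
\kappa^2=\frac{2^k\epsilon'\delta'}{16}\le2^k,\qquad(\kappa\epsilon')^2\ge2^{k-11}\epsilon^3\delta\ge L^2,\qquad\sigma\le\frac{\epsilon'\delta'}{n\Lambda}.
\]
Also $\Lambda\ge C_0\log(2n\kappa)$. Hence Lemma~\ref{lm:low} applies to $(\delta',\kappa,\epsilon')$.

In both cases $\sigma\le\epsilon'\delta'/32$, and $\bar F\ge f(x)-\sigma$. The point supplied by the lemma thus has an observed value of at most $\bar F-\epsilon'\delta'/8+2\sigma\le\bar F-\rho$. Given the past, the sweep is therefore unsuccessful with probability at most $e^{-\Lambda/100}\le e^{-4k}i^{-4}$. Since $x_k$ is the starting point of an unsuccessful sweep, it is bad with probability at most $\sum_ie^{-4k}i^{-4}\le8^{-k}$.
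\end{proof}

\subsection{Rates in the smooth case}

From here on, $\tilde{\mathcal O}$ hides the factor $\Lambda_k^4$ and absolute constants.

\begin{theorem}\label{th:smooth}
Let Assumption~\ref{as:gap} hold, and let $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$ for all $x,y$ and some $\nu\in(0,1]$. Let $0<\epsilon\le\min\{1,H\}$ and $\delta=(\epsilon/(2H))^{1/\nu}$. Suppose that
\[
|F-f|\le2^{-13}\epsilon\delta/\sqrt n .
\]
For every $k$ with $2^k\ge2^{17}/(\epsilon\delta)$, one has $\|\nabla f(x_k)\|\le\epsilon$ with probability at least $1-8^{-k}$. The first such $k$ is reached after $\tilde{\mathcal O}\big(n(1+\Delta)(2H)^{1/\nu}\epsilon^{-1-1/\nu}\big)$ evaluations.
\end{theorem}

\begin{proof}
Suppose that $G=\|\nabla f(x_k)\|>\epsilon$. Then $\mu_\delta(x_k)\ge G/2$ and $L_\delta(x_k)\le3G/2$. The pair $(\delta,G/3)$ satisfies (\ref{eq:budget}), because $2^{11}\cdot(9/2)^2\cdot3\le2^{17}$. It satisfies (F), because $2^9\cdot\frac32\cdot9\le2^{13}$. On the event of Theorem~\ref{th:main} we obtain $\mu_\delta(x_k)\le G/3$, a contradiction.
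\end{proof}

\subsection{Rates and convergence in the non-smooth case}

\begin{theorem}\label{th:nonsmooth}
Let Assumption~\ref{as:gap} hold.

{\rm(a)} Let $f$ be $L$-Lipschitz, let $\delta,\epsilon\in(0,1]$ with $\epsilon\le L$, and let $2^k\ge2^{11}L^2/(\delta\epsilon^3)$. If
\[
|F-f|\le\epsilon\delta\max\Big\{\frac{\epsilon}{2^9L\sqrt n},\ \frac1{8n\Lambda_k}\Big\},
\]
then $x_k$ is $(\delta,\epsilon)$-stationary with probability at least $1-8^{-k}$. The first such $k$ is reached after $\tilde{\mathcal O}\big(n(1+\Delta)L^2\delta^{-1}\epsilon^{-3}\big)$ evaluations.

{\rm(b)} If $f$ is only locally Lipschitz and $F=f$, then almost surely every limit point of $\{x_k\}$ is Clarke stationary.
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{th:main} with $L_\delta(x_k)\le L$. For (b), the Borel--Cantelli lemma shows that almost surely the conclusion of Theorem~\ref{th:main} holds for all large $k$. Along a subsequence converging to $x_*$, the numbers $L_1(x_k)$ are bounded. So $\delta=\epsilon=2^{-k/5}$ eventually satisfies (\ref{eq:budget}) and (F). The Clarke subdifferential is upper semicontinuous and convex-valued, and hence $0\in\partial f(x_*)$.
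\end{proof}

\begin{remark}
Part (b) needs neither the \FullEval{} failure assumption nor the density assumption of~\cite{BSV}. Also, the noise bounds in Theorems~\ref{th:smooth} and~\ref{th:nonsmooth} are used only on $B(x_k,\delta)$. For multiplicative noise, they therefore involve only the values of $f$ near $x_k$.
\end{remark}

\section{Limits on the tolerance to noise}\label{sec:limits}

In this section, a \emph{method} is any randomized procedure that makes at most $N$ evaluations and returns one point. It may know $\epsilon$, $\delta$, and all bounds in the statements below. The starting point is the origin.

\begin{assumption}\label{as:dim}
The quantity $\gamma=\sqrt{2\log(20(N+1))/(n-1)}$ is at most $1/200$.
\end{assumption}

For polynomial budgets, $\gamma$ equals $1/\sqrt n$ up to a logarithmic factor. Write $x=(a,y)\in\R\times\R^{n-1}$. For a unit vector $v\in\R^{n-1}$, let
\[
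\mathcal V_v=\{(a,y):|v^\top y|\le\gamma\|y\|\}.
\]

\begin{lemma}\label{lm:hide}
Let $f_0$ and $f_v$, $\|v\|=1$, be continuous functions with $|f_v-f_0|\le\sigma$ on $\mathcal V_v$. For every method there are $v$ and a deterministic $F$ with $|F-f_v|\le\sigma$ everywhere, such that the following holds with probability at least $9/10$. The method returns the same point for $F$ as for exact values of $f_0$, and this point lies in $\mathcal V_v$.
\end{lemma}

\begin{proof}
Run the method on $f_0$, and draw $v$ uniformly and independently. By the bound on spherical caps~\cite[Lemma~2.2]{Ball}, each evaluated or returned point lies outside $\mathcal V_v$ with probability at most $2e^{-(n-1)\gamma^2/2}=1/(10(N+1))$. So there is a fixed $v$ for which all these points lie in $\mathcal V_v$ with probability at least $9/10$. Let $F=f_0$ on $\mathcal V_v$ and $F=f_v$ elsewhere. On that event, the runs on $F$ and $f_0$ with the same random choices coincide.
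\end{proof}

\subsection{When the function type is known}

\begin{proposition}\label{pr:known}
Let Assumption~\ref{as:dim} hold and let $\epsilon,\delta>0$. For every method there are a $C^\infty$ function $f$ and a deterministic $F$ with
\[
\|\nabla f\|\le C\epsilon,\qquad\|\nabla^2f\|\le C\epsilon/\delta,\qquad f(0)-\inf f\le C\epsilon\delta,\qquad|F-f|\le C\epsilon\delta\gamma,
\]
for which the output fails to be $(\delta,\epsilon)$-stationary with probability at least $9/10$.
\end{proposition}

\begin{proof}
Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,10]$, vanishes on $[100,\infty)$, and has $|\chi'|\le1/50$. Let
\[
f_0(x)=\sqrt{1+\|x\|^2},\qquad f_v(x)=f_0(x)-2\chi(\|x\|)\,v^\top y .
\]
The gradient, the Hessian, and the gap $f_v(0)-\inf f_v$ are bounded by $C$. On $\mathcal V_v$ we have $|f_v-f_0|\le200\gamma$.

Let $x\in\mathcal V_v$. If $\|x\|\le9$, the derivative of $f_v$ along $(0,v)$ is at most $-1$ throughout $B(x,1)$. If $\|x\|>9$, differentiate along $-x/\|x\|$ at a point $(a',y')\in B(x,1)$. The term $f_0$ contributes at most $-(\|x\|-1)/(\|x\|+2)\le-8/11$. The other term vanishes on this ball unless $\|x\|\le101$. In that case $|v^\top y'|\le2$, and it contributes at most $4/50+2\gamma\le1/10$. Thus $\mu_1(x)\ge1/2$ for $f_v$ at every $x\in\mathcal V_v$. The set $\mathcal V_v$ is a cone, so we may apply Lemma~\ref{lm:hide} to $3\epsilon\delta f_0(\cdot/\delta)$ and $3\epsilon\delta f_v(\cdot/\delta)$.
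\end{proof}

The gradient of this $f$ is $\nu$-H\"older with constant $C\epsilon/\delta^\nu$, and $\|\nabla f\|\ge\mu_\delta$. Taking $\delta=(C\epsilon/H)^{1/\nu}$ shows that, for each fixed $\nu$, the noise level in Theorem~\ref{th:smooth} is optimal up to a factor $\mathcal O(\sqrt{\log N})$. In the non-smooth case, the limit of Proposition~\ref{pr:known} is attained by standard smoothing. We include the short argument.

\begin{proposition}\label{pr:special}
Let $f$ be $L$-Lipschitz, let $f(0)-\inf f\le\Delta$, and let $|F-f|\le\epsilon\delta/(8\sqrt n)$. A method that knows $L,\Delta,\epsilon,\delta$ can find a $(\delta,\epsilon)$-stationary point with probability at least $9/10$, using a number of evaluations polynomial in $n$, $L/\epsilon$, and $\Delta/(\epsilon\delta)$.
\end{proposition}

\begin{proof}
At the current point $x$, let $g$ be the average of $b$ independent copies of $\nabla_\delta F(x)$. Stop if $\|g\|\le3\epsilon/4$, and otherwise move a distance $\epsilon\delta/(2nL)$ along $-g$. By Lemma~\ref{lm:fd} and Chebyshev's inequality, $\|g-\nabla f_\delta(x)\|\le\epsilon/4$ except with probability $128L^2/(b\epsilon^2)$.

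Suppose that all estimates are this accurate. Then stopping implies $\mu_\delta(x)\le\epsilon$. By (\ref{eq:stokes}), $\nabla f_\delta$ is $(nL/\delta)$-Lipschitz, so each move lowers $f_\delta$ by at least $\epsilon^2\delta/(8nL)$. The method thus stops within $I=1+\lceil8nL(\Delta+L\delta)/(\epsilon^2\delta)\rceil$ iterations. Allow $I$ iterations and take $b=\lceil1280IL^2/\epsilon^2\rceil$.
\end{proof}

\subsection{When the function type is unknown}

Theorem~\ref{th:nonsmooth} allows less noise than Proposition~\ref{pr:special}. We now show that this loss is unavoidable. It is already forced by the requirement to solve \emph{one} explicit smooth problem with exact values.

\begin{theorem}\label{th:price}
There is an absolute constant $C_1$ such that, under Assumption~\ref{as:dim}, the following holds for all $\epsilon,\delta>0$ and $L\ge C_1\epsilon$. There is a $C^\infty$ function $\phi$, uniquely minimized at the origin and with $\|\nabla^2\phi\|\le L^2/(\epsilon\delta)$, that has the property below.

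Suppose that a method, given exact values of $\phi$, returns a point with $\|\nabla\phi\|\le\epsilon$ with probability at least $2/3$. Then there are an $L$-Lipschitz function $f$ with $f(0)-\inf f\le C\epsilon\delta$ and a deterministic $F$ with
\[
|F-f|\le C\epsilon\delta\Big(\frac{\epsilon}{L}\,\gamma+\gamma^2\Big),
\]
for which the output of the method fails to be $(\delta,\epsilon)$-stationary with probability greater than $1/2$.
\end{theorem}

The smooth function has its minimizer in a narrow trench that runs through sloping terrain. The non-smooth function has a thin exit from the trench in a hidden direction, and very little noise is needed to conceal it.

\begin{proof}
Let $\kappa=L/(C_1\epsilon)\ge1$. Fix a non-decreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$. Fix also a $C^\infty$ function $D\ge4$ with $D'=-4$ on $[-3,3]$ and $D'=0$ outside $[-4,4]$. With $r=\|y\|$, define
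\[
b(x)=\sqrt{1+a^2}+\sqrt{\kappa^{-2}+r^2},\qquad f_0(x)=b(x)+D(a)\Psi(\kappa^2r^2).
\]
The origin is the unique minimizer of $f_0$, and $\|\nabla^2f_0\|\le C\kappa^2$.

\emph{Step 1: if $\|\nabla f_0(x)\|\le1/3$, then $\|x\|\le1$.} Both terms of $\nabla_yf_0$ are non-negative multiples of $y$. So $\|\nabla_yf_0\|\ge\kappa r/\sqrt{1+\kappa^2r^2}$, which exceeds $1/3$ when $\kappa r\ge1/2$. When $\kappa r<1/2$, the term with $\Psi$ vanishes, and $|\partial_af_0|=|a|/\sqrt{1+a^2}$ exceeds $1/3$ if $|a|\ge1/2$. Therefore $r<1/2$ and $|a|<1/2$.

\emph{Step 2: the hidden exit.} Let $z=v^\top y$, and let $r_v=(r^2-\max\{z,0\}^2)^{1/2}$ be the distance from $y$ to the ray $\{tv:t\ge0\}$. Define
\[
\psi(y)=\Psi(\kappa^2r_v^2),\qquad f_v(x)=b(x)+D(a)\psi(y)-4\min\{z,3\}\,(1-\psi(y)).
\]
The function $\psi$ is $C^1$ and $C\kappa$-Lipschitz. Wherever $\psi<1$ or $\nabla\psi\ne0$, we have $r_v<1/\kappa$, and hence $z>-1$. It follows that $f_v$ is $C\kappa$-Lipschitz, that $f_v\ge-12$, and that $f_v(0)\le2$.

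On the open ball $\|x\|<3$, the function $f_v$ is $C^1$. Its derivative along $d=(1,v)$ is
\[
\nabla b^\top d-4\psi-4(1-\psi)+(D(a)+4z)\,\nabla\psi^\top v .
\]
Here $\nabla b^\top d\le2$ and $\nabla\psi^\top v=2\kappa^2\Psi'(\kappa^2r_v^2)\min\{z,0\}\le0$. Moreover, $D(a)+4z\ge0$ wherever $\nabla\psi\ne0$. So the derivative is at most $-2$. Since $\|d\|=\sqrt2$, we conclude that $\mu_1(x)\ge\sqrt2$ for $f_v$ whenever $\|x\|\le1$.

\emph{Step 3: the noise needed.} Let $x\in\mathcal V_v$. If $\kappa r\ge2$, then $\kappa^2r_v^2\ge4(1-\gamma^2)\ge1$, and $f_v(x)=f_0(x)$. Otherwise $|z|\le2\gamma/\kappa$, and
\[
|f_v(x)-f_0(x)|\le C\kappa^2z^2+4|z|\le C(\gamma^2+\gamma/\kappa).
\]

\emph{Step 4: conclusion.} Apply Lemma~\ref{lm:hide} to $\phi=3\epsilon\delta f_0(\cdot/\delta)$ and $f=3\epsilon\delta f_v(\cdot/\delta)$. If $C_1$ is large enough, then $f$ is $L$-Lipschitz and $\|\nabla^2\phi\|\le L^2/(\epsilon\delta)$. The bound on the noise follows from Step~3. With probability at least $2/3-1/10>1/2$, the output for $F$ coincides with the output for $\phi$ and satisfies $\|\nabla\phi\|\le\epsilon$. By Step~1 it then lies in $B(0,\delta)$. By Step~2 it is not $(\delta,\epsilon)$-stationary for $f$.
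\end{proof}

\begin{remark}
Up to logarithmic factors, the noise level in Theorem~\ref{th:price} is the one tolerated in Theorem~\ref{th:nonsmooth}. The budgets agree as well. With $H=L^2/(\epsilon\delta)$, the smooth bound $nH/\epsilon^2$ equals the non-smooth bound $nL^2/(\delta\epsilon^3)$, so a method with the usual smooth rate already meets the hypothesis at this budget. The hypothesis also holds for every method that starts at the origin and never accepts an increase of the observed value, including the method of~\cite{BSV}.
\end{remark}

\section{Concluding remarks}\label{sec:end}

A single full-low evaluation method can match the tuned evaluation bounds for smooth and non-smooth functions, with no knowledge of the type or of the noise. Its tolerance to noise is the best that such a method can have, up to logarithmic factors. The only polynomial loss with respect to specialized methods occurs when noise meets non-smoothness. It comes from having to commit to one point: a solver that reports one candidate for each type avoids the loss, but leaves the user unable to choose among them.

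The optimality statements concern the noise level. For the number of evaluations, we have compared with the bounds of tuned methods. Constants and logarithmic factors were not optimized, and the method has not been tested numerically.

Three extensions remain open. Our method treats stochastic noise as bounded error and does not average it out. It does not exploit derivatives of order higher than one. Finally, the analysis of \LowEval{} relies on reversibility, and so does not cover noise chosen by an adversary who observes the run.

\end{document}
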